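# Solving General-Sum Imperfect Information Games of Small Width Using Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition allows a game to be solved without ever holding a whole strategy in memory. For imperfect information games, the guarantees of Burch, Johanson and Bowling require two players, zero-sum payoffs, and pieces that are subgames. We remove all three requirements, at a cost exponential in the width of the decomposition. Consider a perfect recall game with payoffs in $[0,1]$, any number of players and any depth. Suppose its sequence form has size $N$ and is given with a recursive decomposition in which each piece meets the rest in at most $w$ vertices. We compute an $\epsilon$-Nash equilibrium in time $N(\log N/\epsilon)^{O(w)}$ and memory $(\log N/\epsilon)^{O(w)}$. Its mean payoff is at most $\epsilon$ below that of the best exact equilibrium. The pieces can be re-solved independently from summaries of $O(w\log(\log N/\epsilon))$ bits. We also show that an exponent linear in $w$ is needed. For each large fixed $w$ and small enough $\epsilon$, any algorithm that finds an $\epsilon$-Nash equilibrium by visiting subgames one at a time has, in the worst case, a number of visits times bits retained of at least $\epsilon^{-\Omega(w)}$.

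## Introduction

Backward induction solves a perfect information game one subtree at a time, passing only a payoff vector between a subtree and the rest of the game. It needs little memory, and it works for any number of players and any payoffs.

Burch, Johanson and Bowling (2014) recovered part of this for imperfect information games. They proved that a subgame can be safely re-solved from reach probabilities and counterfactual values at its root. Their algorithm CFR-D approximates an equilibrium while storing only a trunk, these root values, and one subgame. Both results are for two-player zero-sum games. Both also need true subgames, which a game with little common knowledge may lack.

Later work has made re-solving stronger and nested (Brown and Sandholm 2017; Moravčík et al. 2017; Kubíček, Lisý and Sandholm 2026) and has relaxed common knowledge (Zhang and Sandholm 2021), all within the zero-sum setting. Safe re-solving has also been studied for Stackelberg equilibria (Ling and Brown 2021), correlated equilibria (Ling and Fang 2022) and multiplayer games (Li and Huang 2026).

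For general-sum Nash equilibria, the natural approach is to pass up the *set* of feasible summaries. This idea is due to Abreu, Pearce and Stacchetti (1990), and Cole and Kocherlakota (2001) added beliefs to it. Discretised versions solve graphical and polymatrix games on tree-like graphs (Kearns, Littman and Singh 2001; Deligkas, Fearnley and Savani 2017), and polynomial programs of bounded treewidth (Bienstock and Muñoz 2018). In an extensive-form game of size $N$, however, rounding errors add up across the tree. A uniform grid then needs spacing inverse polynomial in $N$. At width $w$ this gives tables of size $(N/\epsilon)^{O(w)}$, which is more than the strategy we hoped not to store.

In this paper we reduce the tables to size $(\log N/\epsilon)^{O(w)}$, for perfect recall games of any depth that are given with a decomposition of width $w$. We first give a re-solving guarantee for any number of players, and for regions that need not be subgames (Theorem 1). We then give a solver which, for fixed $w$ and $\epsilon$, runs in near-linear time and polylogarithmic memory (Theorem 2). To our knowledge, it is the first decomposition algorithm with a sublinear memory guarantee for Nash equilibria of general-sum imperfect information games. Finally, we prove an unconditional lower bound showing that CFR-D's polynomial dependence on the width cannot be kept in general-sum games (Theorem 3).

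## Notation and Background

We consider finite extensive-form games with players $1,\dots,n$, chance moves and perfect recall. Each terminal state $z$ has payoffs $u_p(z)\in[0,1]$. It also has an objective $u_0(z)\in[0,1]$ by which equilibria are ranked, such as the mean payoff.

Let $c(z)$ be the product of the chance probabilities leading to $z$. For a behaviour strategy profile $\sigma$, let $\pi_p(z)$ be the product of player $p$'s action probabilities leading to $z$. Put $\pi_{-p}(z)=\prod_{q\ne p}\pi_q(z)$, which excludes chance, and
$$U_p(\sigma)=\sum_z c(z)u_p(z)\prod_{q=1}^n\pi_q(z),\qquad p=0,\dots,n.$$
Let $\mathrm{BR}_p(\sigma)$ be player $p$'s best response value, and let $\mathrm{gap}_p=\mathrm{BR}_p-U_p$. A profile is an $\epsilon$-Nash equilibrium if every gap is at most $\epsilon$.

We use the sequence form (von Stengel 1996). A *sequence* of player $p$ is either the empty sequence $\varnothing_p$ or a pair $(I,a)$ of an information set and an action. Player $p$ has a tree $T_p$ rooted at $\varnothing_p$. An information set $I$ is joined to its children $(I,a)$ by *action edges*. Each information set of $p$, and each terminal state, is a child of the last sequence of $p$ that precedes it. Edges into terminal states are *terminal edges*. We have $\mathrm{BR}_p=B(\varnothing_p)$, where
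$$B(z)=c(z)u_p(z)\pi_{-p}(z),\qquad B(s)=\sum_{v\text{ child of }s}B(v),\qquad B(I)=\max_a B(I,a). \tag{1}$$

The trees share only their terminal states. We call their union the *information graph*, and write $N\ge2$ for its number of edges. Throughout, $0<\epsilon\le1/2$, $\log$ has base two, and
$$K=(\log N)/\epsilon .$$

The input is read-only and the output is write-only. Words have $O(\log(N/\epsilon))$ bits, and arithmetic, $\exp$ and $\ln$ at that precision take unit time. The input supplies the products $c(z)u_p(z)$. It also supplies preorder intervals in each $T_p$, so that ancestry can be tested.

## Decomposition into Regions

The *boundary* $\partial X$ of a set $X$ of edges consists of the vertices that touch both an edge in $X$ and an edge outside $X$.

**Definition 1.** A *decomposition* is a rooted binary tree whose leaves are the edges of the information graph. The set of edges below a node is a *region*. The decomposition has *width* $w\ge1$ if every region has at most $w$ boundary vertices.

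This is a branch decomposition in the sense of Robertson and Seymour (1991). We assume it is part of the input, with parent and child pointers and a list of each boundary.

Subgames give one family of examples. Here a subgame is a set of states closed under descendants and information sets. Suppose a game is split recursively into subgames, and call a subgame with its child subgames removed a *piece*. If every piece involves at most $m$ sequences, counting those at its root, then there is a decomposition of width $2m+1$. To build the region of a subgame, merge the regions of its children one at a time. Then add the piece's own edges, keeping the edges of each terminal state consecutive. Thus poker with a bounded number of players, private hands and actions per turn has bounded width, however long the betting and however many public cards are dealt.

Regions can also be found where there are no useful subgames. In a variant of the electronic mail game (Rubinstein 1989), chance draws an integer $i$ from a large range. Player 1 learns $\lfloor i/2\rfloor$, player 2 learns $\lceil i/2\rceil$, and each secretly picks one of two actions. The overlapping information sets chain all values of $i$ into one subgame. Yet adding the edges in order of $i$ gives a decomposition of constant width.

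The following is standard tree balancing (compare Bodlaender and Hagerup 1998). The appendix shows how to do it in small memory.

**Lemma 1.** *A decomposition of width $w$ can be turned into one of width $2w$ and height $O(\log N)$. Each new region $X$ is described by $O(1)$ words. Its boundary and children can be found in $O(w|X|)$ time using $O(w)$ words.*

From now on the decomposition has width $O(w)$ and height $H=O(\log N)$.

## Region Strategy Re-Solving

We want summaries whose entries take only $K^{O(1)}$ values. Floating-point numbers are a natural choice, and Lampis (2014) used them to shrink dynamic programs on graphs of bounded width. They are well suited to sums of nonnegative terms, but games present two further difficulties.

First, reach probabilities are long products, and the relative errors of the factors add up. We therefore store negative logarithms of probabilities, and round *those* to small relative error.

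Second, approximate one-step optimality is too weak. Suppose a player may stop at any time $t\le N$ and receive $t/N$. The strategy that always stops loses only $1/N$ to any one-step deviation, but its gap is nearly 1. We therefore write best response values as sums of nonnegative increments along heavy paths (Sleator and Tarjan 1983). Approximate comparisons are then needed only $\log N$ times on any path.

### Labels

Let $c_0$ be a sufficiently small absolute constant. Let $\tau$ be the largest power of two not exceeding $c_0\epsilon/N$, and put $L=\lceil\ln(1/\tau)\rceil$. Let $\delta$ be the largest power of two not exceeding $c_0\epsilon/(HL\log N)$, and put $\gamma=12HL\delta$.

A *float* is either 0 or a number in $[(\epsilon/N)^C,(N/\epsilon)^C]$ with at most $\log(1/\delta)+3$ significant bits, where $C$ is a sufficiently large constant. There are $K^{O(1)}$ floats. We write $\mathrm{fl}(t)$ for a fixed deterministic rounding of $t$ to a float within a factor $e^{\delta}$. A condition that requires rounding an out-of-range number counts as violated.

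A *labelling* gives each non-terminal vertex a rank $\rho(v)\in\{0,\dots,\lfloor\log N\rfloor\}$, and gives each edge the floats below. Labels that an edge does not carry are zero.

| Label $f$ | Carried by | Intended meaning in $T_p$ | Summed over $S_f(v)$ |
|---|---|---|---|
| $r$ | action edges | unnormalised probability | $\mathrm{Star}(v)$ |
| $\ell$ | action edges | $-\ln\sigma(I,a)$ | $\mathrm{Up}(v)$ |
| $\lambda$ | terminal edges | $-\ln\pi_p(z)$ | $\mathrm{Star}(v)$ |
| $b$ | action and terminal edges | increment of a best response value | $\mathrm{Down}(v)$ |
| $g,\ g_0$ | terminal edges | contribution to $U_p,\ U_0$ | $\mathrm{Sub}(v)$ |

Here $\mathrm{Star}(v)$ is the set of edges touching $v$. For non-terminal $v$, $\mathrm{Up}(v)$ is the set of edges on the path from the root to $v$, and $\mathrm{Sub}(v)$ is the set of edges below $v$. The set $\mathrm{Down}(v)$ consists of the edges of $\mathrm{Sub}(v)$ whose upper endpoint has rank $\rho(v)$. For terminal $v$ these last three sets are empty.

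The profile defined by a labelling is $\sigma(I,a)=r(I,a)/\sum_{a'}r(I,a')$.

### Summaries

Each of these sums crosses a boundary in only a few ways. For an edge set $X$, define $\Delta_f(X,v)\subseteq\partial X$ according to the type of $S_f$:

- for Star, it is $\{v\}\cap\partial X$;
- for Up, it contains the lowest boundary vertex on the path from the root to $v$, if there is one;
- for Sub, it contains the topmost non-terminal boundary vertices in the subtree of $v$;
- for Down, it contains those vertices from the Sub case that have rank $\rho(v)$.

Paths and subtrees include $v$ itself. In the last three cases $\Delta_f$ is empty when $v$ is terminal.

**Lemma 2.** *Suppose ranks never decrease down a tree, and $v$ touches an edge outside $X$. Then $S_f(v)\cap X$ is the disjoint union of the sets $S_f(v')\cap X$ over $v'\in\Delta_f(X,v)$.*

A *summary* of a region $X$ lists the ranks on $\partial X$, together with two floats $\mathrm{in}_X(f,v)$ and $\mathrm{out}_X(f,v)$ for each label $f$ and each $v\in\partial X$. These estimate the sums of $f$ over $S_f(v)\cap X$ and $S_f(v)\setminus X$. A summary has $O(w\log K)$ bits.

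We extend this notation to $v\notin\partial X$. If $v$ does not touch $X$, let $\mathrm{in}_X(f,v)$ be the sum of $\mathrm{in}_X(f,v')$ over $\Delta_f(X,v)$. If $v$ touches $X$, define $\mathrm{out}_X(f,v)$ in the same way. Lemma 2 applies in both cases, because $X$ and its complement have the same boundary.

Summaries of a region $X$ and its children $Y,Y'$ are *compatible* if they agree on the ranks of common vertices and, for every $f$,
$$
\begin{aligned}
\mathrm{in}_X(f,v)&=\mathrm{fl}\big(\mathrm{in}_Y(f,v)+\mathrm{in}_{Y'}(f,v)\big)&&(v\in\partial X),\\
\mathrm{out}_Y(f,v)&=\mathrm{fl}\big(\mathrm{out}_X(f,v)+\mathrm{in}_{Y'}(f,v)\big)&&(v\in\partial Y),\\
\mathrm{out}_{Y'}(f,v)&=\mathrm{fl}\big(\mathrm{out}_X(f,v)+\mathrm{in}_{Y}(f,v)\big)&&(v\in\partial Y').
\end{aligned}\tag{2}
$$
For a single edge $e$, compatibility with the labelling means that $\mathrm{in}_{\{e\}}(f,v)=f(e)\mathbf 1[e\in S_f(v)]$. For each endpoint $v$ of $e$, we write
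$$f^-(v)=\mathrm{out}_{\{e\}}(f,v),\qquad f^+(v)=f^-(v)+f(e)\mathbf 1[e\in S_f(v)].$$
These are the estimates available at $e$ of the sum over $S_f(v)$, without and with $e$ itself.

### Tests

Fix gap allowances $\alpha_1,\dots,\alpha_n\ge0$ and payoff targets $\theta_0,\dots,\theta_n$. Each edge $e$ of $T_p$ must pass the following tests.

**T1.** If both endpoints are non-terminal, their ranks are equal, except that on an action edge the child's rank may be larger by one. In that case $e$ is called *light*.

**T2.** If $e$ is an action edge at $I$, then $\tau\le r(e)\le1$ and $\ell(e)=\mathrm{fl}\big(\ln(1+r^-(I)/r(e))\big)$.

**T3.** If $e$ is a terminal edge from $s$ to $z$, then
$$
\begin{aligned}
\lambda(e)&=\mathrm{fl}(\ell^+(s)),&
b(e)&=\mathrm{fl}\big(\tau+c(z)u_p(z)\exp(-\lambda^-(z))\big),\\
g(e)&=\mathrm{fl}\big(\tau+c(z)u_p(z)\exp(-\lambda^+(z))\big),&
g_0(e)&=\mathrm{fl}\big(\tau+c(z)u_0(z)\exp(-\lambda^+(z))\big).
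\end{aligned}
$$

**T4.** If $e$ is a light edge from $I$ to $s$, then $b^+(s)\le(1+2\gamma)\,b^+(I)$.

**T5.** If $e$ touches $\varnothing_p$, then
$$b^+(\varnothing_p)\le g^+(\varnothing_p)+\alpha_p+\epsilon/2,\qquad g^+(\varnothing_p)\ge\theta_p,\qquad g_0^+(\varnothing_p)\ge\theta_0 .$$

A *solution of $X$* consists of a labelling of the edges of $X$ and their endpoints, and summaries of $X$ and all regions below it. The summaries must carry the labelling's ranks and be compatible, and every edge of $X$ must pass the tests. To *re-solve* $X$ is to find a solution of $X$ with a prescribed summary of $X$. This uses no payoffs or strategies from outside $X$.

**Theorem 1.**

*(a) The profile of any solution of the whole graph satisfies $\mathrm{gap}_p\le\alpha_p+\epsilon$ for $p\ge1$, and $U_p\ge\theta_p-\epsilon/4$ for $p\ge0$. These bounds continue to hold after any number of disjoint regions are independently re-solved from their summaries.*

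*(b) If some profile satisfies $\mathrm{gap}_p\le\alpha_p$ for $p\ge1$, and $U_p\ge\theta_p+\epsilon/4$ for $p\ge0$, then the whole graph has a solution.*

Lemma 2 and Theorem 1 are proved in the appendix.

Given any profile $\sigma^*$, we may take $\alpha_p=\mathrm{gap}_p(\sigma^*)$ and $\theta_p=U_p(\sigma^*)-\epsilon/4$. The theorem then provides summaries from which every region can be rebuilt, with no player's gap rising and no player's payoff falling by more than $\epsilon$. This loss does not grow with the number of regions re-solved, or with repeated re-solving.

## Generating an Equilibrium from Summaries

No initial strategy is needed, because there are few enough summaries to search through all of them.

**Theorem 2.** *Let a perfect recall game with payoffs in $[0,1]$ be given with a decomposition of width $w$, and let $\alpha_1,\dots,\alpha_n\ge0$. Let $\mathrm{OPT}$ be the largest value of $U_0$ among profiles with $\mathrm{gap}_p\le\alpha_p$ for all $p$. A deterministic algorithm outputs the action weights of a profile with*
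$$\mathrm{gap}_p\le\alpha_p+\epsilon\ \text{ for all }p,\qquad U_0\ge\mathrm{OPT}-\epsilon .$$
*It can be run with either*

1. *time $N K^{O(w)}$ and memory $K^{O(w)}$, or*
2. *time $K^{O(w\log N)}$ and $O(w\log N)$ words of memory.*

*In the first mode, a region $X$ is re-solved in time $|X|K^{O(w)}$.*

**Proof.** Call a summary of $X$ *feasible* if it belongs to a solution of $X$. For a single edge, feasibility is decided by trying the $K^{O(1)}$ labellings.

Now let $X$ have children $Y$ and $Y'$. A summary of $X$ is feasible exactly when it is compatible with feasible summaries of $Y$ and $Y'$. Indeed, a vertex touching both children lies on both of their boundaries, so solutions with compatible summaries agree on its rank and can be joined.

There are $K^{O(w)}$ summaries per region. We compute the table of feasible summaries of $X$ depth-first, trying all triples at each merge and then discarding the children's tables. Only $O(H)$ tables are held at once. Since $H=O(K)$, this takes time $|X|K^{O(w)}$ and memory $K^{O(w)}$, including the work of Lemma 1.

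To re-solve $X$ from a feasible summary, recompute the tables of its children, choose a compatible pair of feasible summaries, and recurse on each child. At an edge, choose a labelling that passes the tests and output $r(e)$. This multiplies the time by $O(H)$, which is absorbed in $K^{O(w)}$.

For the second mode, store no tables. Decide feasibility by enumerating pairs of child summaries and testing each one recursively. Each level of the recursion holds $O(w)$ words and makes $K^{O(w)}$ calls. Re-solving uses the same search.

Finally, the whole graph has an empty boundary and hence a single summary. Set $\theta_p=-1$ for $p\ge1$, and try as $\theta_0$ each multiple of $\epsilon/2$ in $[-\epsilon,1]$. Equilibria exist and the set of profiles is compact, so $\mathrm{OPT}$ is attained. By Theorem 1(b), the largest feasible $\theta_0$ is at least $\mathrm{OPT}-3\epsilon/4$. Re-solving with that value gives the result, by Theorem 1(a). $\square$

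Taking all $\alpha_p=0$ gives an $\epsilon$-Nash equilibrium whose objective is at most $\epsilon$ below that of every exact equilibrium. The number of players and the depth of the game enter the bounds only through $N$ and $w$.

## The Cost of General-Sum Payoffs

In a zero-sum game with a fixed trunk and fixed subgame roots, CFR-D visits subgames $O(\epsilon^{-2})$ times and keeps a fixed number of values between visits. Its exponent does not depend on the width. We now show that this is impossible for general-sum games, even if any equilibrium is acceptable.

Consider a randomised algorithm that knows the game tree and reads the payoffs of one subgame at a time. During a visit it may use unlimited time and memory. It makes at most $P$ visits, retains at most $M\ge1$ bits between visits, and finishes by reporting a trunk strategy.

**Theorem 3.** *Fix $d\ge2$. For all sufficiently small $\epsilon$ there is a family of two-player games on a common tree, of width $O(d)$, with a trunk and a number of subgames that depend only on $d$, and with the following property. If on every game in the family an algorithm reports the trunk of an $\epsilon$-Nash equilibrium with probability at least $2/3$, then*
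$$PM=\Omega_d\big(\epsilon^{-(d-1)/16}\big).$$

We follow the route from fixed points to communication developed by Roughgarden and Weinstein (2016), Babichenko and Rubinstein (2017), and Ganor, Karthik and Pálvölgyi (2021). The subgames are a form of imitation game (McLennan and Tourky 2005). What has to be arranged here is that the width stays linear in $d$. We use two published results.

*Discrete fixed points (Chen and Teng 2007).* Let $\phi:\{0,\dots,k\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$. Suppose $v+\phi(v)$ always lies in the grid, and no two points at $\ell_\infty$ distance 1 have opposite nonzero values. Then $\phi$ has a zero. For fixed $d$, finding one with probability at least $1/2$ takes $\Omega_d(k^{d-1})$ queries in the worst case. (A zero is checked with one query, so the bounded-error and zero-error versions agree up to a constant.)

*Lifting (Chattopadhyay et al. 2021).* There is a constant $C_1$ with the following property. Take a search problem on $m$ bits, with $m$ large. Present each bit as the inner product modulo 2 of two strings of length $\lceil C_1\log m\rceil$, one held by Alice and one by Bob. Then a $q$-bit protocol with success probability $2/3$ yields an algorithm for the original problem with $O(q+1)$ queries and success probability at least $1/2$.

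**Proof of Theorem 3.** Encode $\phi$ by the bits $\mathbf 1[\phi(v)=\pm e_i]$, and lift them. Each string has $O(d\log k)$ bits, so we can identify strings with distinct points of $\{0,1/k,\dots,1\}^{d'}$, where $d'=O(d)$.

*Splitting the interpolation.* For $x\in[0,1]^d$, put
$$\omega_v(x)=\prod_i\max(0,1-|kx_i-v_i|),\qquad \Psi(x)=\sum_v\omega_v(x)\phi(v).$$
A *channel* $\chi$ consists of a parity class in $\{0,1\}^d$, a coordinate $i$ and a sign. For $v$ in that class, let $A_{v,\chi}$ and $B_{v,\chi}$ be Alice's and Bob's strings for the corresponding bit. With $v$ ranging over the class, define
$$f_\chi(x)=\sum_v\omega_v(x)A_{v,\chi},$$
$$h_\chi(x,y)=\max\Big(0,\ \max_{v,\,A:\ \langle A,B_{v,\chi}\rangle=1}\big[\omega_v(x)-k\|y-\omega_v(x)A\|_\infty\big]\Big).$$
Alice knows $f_\chi$ and Bob knows $h_\chi$. At most one $v$ in a class has $\omega_v(x)>0$. Hence both functions have coordinates in $[0,1]$ and are $O_d(k^2)$-Lipschitz.

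At $y=f_\chi(x)$, the bracket can be positive only for that $v$ and for $A=A_{v,\chi}$, because distinct strings are at distance at least $1/k$. In that case it equals $\omega_v(x)$. So $\Psi_i(x)$ is the signed sum of $h_\chi(x,f_\chi(x))$ over the channels with coordinate $i$.

*The game.* Let $\xi$ be the vector consisting of $x$ and one block $y^\chi\in[0,1]^{d'}$ per channel. Each channel has two subgames $j$. Both use the set $C_j$ of coordinates of $(x,y^\chi)$, and each has a map $\Phi_j:[0,1]^{C_j}\to[-1,1]^{C_j}$:

- in Alice's subgame, $\Phi_j$ is $f_\chi(x)-y^\chi$ on the block $y^\chi$, and zero elsewhere;
- in Bob's subgame, $\Phi_j$ is $\pm h_\chi(x,y^\chi)$, with the channel's sign, on the channel's coordinate of $x$, and zero elsewhere.

Chance draws a coordinate $t$ of $\xi$ and shows it to player 1, who secretly picks $a\in\{0,1\}$. We identify player 1's strategy with $\xi$ through $\xi_t=\Pr(a=1\mid t)$. Chance then announces a subgame $j$. The draws are such that $(t,j)$ is uniform over the $Q=O_d(1)$ pairs with $t\in C_j$.

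Player 2 sees only $j$, and picks a point $q$ from a grid of spacing at most $\sqrt\epsilon$ in $[0,1]^{C_j}$. The payoffs are
$$u_1=\tfrac12\big(1+a\,\Phi_{j,t}(q)\big),\qquad u_2=1-(a-q_t)^2 .$$

To decompose the game, group the edges of each subgame by player 2's action. Each group has $O(d)$ edges. Merge the groups within each subgame, then merge each channel's two subgames with the trunk edges of $y^\chi$, and finally merge the channels and the trunk edges of $x$. Above the groups, a boundary contains only the two roots, the vertices for $x$ and for one $y^\chi$, and one information set of player 2. So the width is $O(d)$.

*An equilibrium reveals a zero.* Constants now depend on $d$. Take an $\epsilon$-Nash equilibrium, and let $q^j$ be player 2's random choice in subgame $j$. Player 2's expected loss is
$$\frac1Q\sum_{(t,j)}\Big(\xi_t(1-\xi_t)+\mathbb E(q^j_t-\xi_t)^2\Big).$$
Comparing with the nearest grid points gives $\mathbb E\|q^j-\xi|_{C_j}\|_\infty=O(\sqrt\epsilon)$.

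Put $\tilde V_t=\sum_{j:\,t\in C_j}\mathbb E\,\Phi_{j,t}(q^j)$. Player 1's gap is $\frac1{2Q}\sum_t(\max(\tilde V_t,0)-\xi_t\tilde V_t)$, and each term is nonnegative. By the Lipschitz bound, $V_t=\sum_{j:\,t\in C_j}\Phi_{j,t}(\xi|_{C_j})$ therefore satisfies
$$\max(V_t,0)-\xi_tV_t=O(k^2\sqrt\epsilon). \tag{3}$$

On a coordinate of $y^\chi$ we have $\xi_t+V_t\in[0,1]$, so the left side of (3) is at least $V_t^2$. Hence $\|y^\chi-f_\chi(x)\|_\infty=O(k\epsilon^{1/4})$. On the coordinates of $x$, (3) now gives
$$\max(\Psi_i(x),0)-x_i\Psi_i(x)=O(k^3\epsilon^{1/4}). \tag{4}$$

Let $v$ be a grid point nearest to $kx$, so that $\omega_v(x)\ge2^{-d}$. Suppose $\phi(v)=e_i$. No point of positive weight has value $-e_i$, so $\Psi_i(x)\ge2^{-d}$. Also $v_i\le k-1$, so $1-x_i\ge1/(2k)$. The left side of (4) is then at least $2^{-d}/(2k)$. The case $\phi(v)=-e_i$ is symmetric. With $k=\lfloor c_d\epsilon^{-1/16}\rfloor$ and $c_d$ small, both cases contradict (4), and so $\phi(v)=0$.

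*Simulation.* Alice and Bob each simulate the visits to their own subgames, passing the retained bits between them. They find $v$ using $O(PM+\log k)$ bits. The two cited results give $PM=\Omega_d(k^{d-1})$. $\square$

These games have size $\epsilon^{-O(d)}$, and balanced merges give a decomposition of height $O(\log N)$ in which every subgame is a region. On that decomposition, the first mode of Theorem 2 makes $O_d(1)$ visits and retains $\epsilon^{-O(d)}$ bits. So the optimal product $PM$ for this family is $\epsilon^{-\Theta(d)}$.

## Conclusions

Independent re-solving and solving in small memory both extend to Nash equilibria of general-sum perfect recall games with any number of players, provided a decomposition of small width is given. The pieces need not be subgames, and the depth of the game is unrestricted.

The price is an exponent linear in the width. For zero-sum games with wide subgames, such as full-scale poker, CFR-D and its successors remain the appropriate tools. For general-sum games, Theorem 3 shows that the price must be paid in subgame visits or in memory. We do not know whether the factor $(\log N)^{O(w)}$ in Theorem 2 is necessary.

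## Appendix: Proofs

We begin with the two structural lemmas.

**Proof of Lemma 1.** Write $X_a$ for the original region at node $a$. Each new region has the form $X_a$ or $X_a\setminus X_b$, with $b$ below $a$. The boundary of $X_a\setminus X_b$ consists of the vertices of $\partial X_a\cup\partial X_b$ that touch it. So it has size at most $2w$ and is found by one scan. With parent pointers, a region can be traversed using $O(1)$ words.

To split $X=X_a$, start at its median leaf and walk upwards, counting the leaves in the side subtrees. Stop at the first node with more than $|X|/2$ leaves. The child we came from has at most $|X|/2$ leaves. So does the other child, whose leaves all lie on one side of the median. Let $b$ be the larger child, and split $X$ into $X_b$ and $X_a\setminus X_b$. Both parts have size at most $3|X|/4$.

To split $X=X_a\setminus X_b$, walk up from $b$ to the first node $v$ with $|X_v\setminus X_b|>|X|/2$. Let $v'$ be the child of $v$ towards $b$, and let $v''$ be the other child. Split off $X_a\setminus X_v$, and then split $X_v\setminus X_b$ into $X_{v'}\setminus X_b$ and $X_{v''}$, omitting empty parts. The first two of these three parts have size at most $|X|/2$, and the third is handled by the previous case.

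Sizes therefore shrink by a factor $3/4$ within a constant number of levels, and each split takes linear time. $\square$

**Proof of Lemma 2.** The claim is immediate for Star, and for terminal $v$. Otherwise, take $e\in S_f(v)\cap X$ and follow the tree path from $v$ to the nearer endpoint of $e$. All vertices on this path are non-terminal. Let $v'$ be the first of them that touches $X$. Then $v'\in\partial X$, since either $v'=v$ or the edge by which we reached $v'$ is outside $X$.

So $v'$ is the first boundary vertex on the path. For Down, the rank is constant along the path. In every case $v'\in\Delta_f(X,v)$ and $e\in S_f(v')$.

Conversely, $S_f(v')\subseteq S_f(v)$ for every $v'\in\Delta_f(X,v)$. These sets are disjoint, because either there is at most one of them or they lie in disjoint subtrees. $\square$

Next we control the rounding. For $a,a'\ge0$, write $a\approx_t a'$ if $e^{-t}a'\le a\le e^ta'$. Sums and maxima preserve this relation.

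**Lemma 3.** *If $a\approx_t a'$ and $\kappa\in[0,1]$, then*
$$\ln(1+a)\approx_t\ln(1+a'),\qquad \tau+\kappa e^{-a}\approx_{Lt}\tau+\kappa e^{-a'} .$$

**Proof.** The first claim holds because $\ln(1+a)$ is increasing, concave and zero at 0. For the second, we may assume $a,a'>0$, and
$$\left|\frac{d\ln(\tau+\kappa e^{-a})}{d\ln a}\right|=\frac{a\kappa e^{-a}}{\tau+\kappa e^{-a}}\le\min\Big(a,\frac{ae^{-a}}{\tau}\Big)\le L .$$
The last step uses $ae^{-a}\le Le^{-L}\le L\tau$ for $a\ge L\ge1$. $\square$

**Lemma 4.** *For every profile $\sigma^*$ there are floats $r(I,a)\in[\tau,1]$ whose profile $\sigma$ has every $U_p$ and every $\mathrm{BR}_p$ within $\epsilon/8$ of its value at $\sigma^*$.*

**Proof.** Let $r'=\max(\sigma^*,\tau)$, let $\sigma'$ be its normalisation, and obtain $r$ by rounding $r'$ down to a float. Fix a set $J$ of players, and arbitrary strategies for the other players. We bound the change in the distribution of terminal states when the players in $J$ switch from $\sigma^*$ to $\sigma$.

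We have $\sigma'(I,a)\ge\sigma^*(I,a)/(1+|A(I)|\tau)$, where $A(I)$ is the set of actions at $I$. A play meets each information set at most once. So switching from $\sigma^*$ to $\sigma'$ costs at most $N\tau$ in total variation.

Next,
$$-\ln\sigma(I,a)=\ln\Big(1+\sum_{a'\ne a}r(I,a')/r(I,a)\Big), \tag{5}$$
and likewise for $\sigma'$. By Lemma 3, $-\ln\sigma(I,a)\approx_{2\delta}-\ln\sigma'(I,a)$. The same relation holds for the sum of these quantities over the actions of $J$ leading to any $z$.

By Lemma 3 again, $\tau+\Pr(z)$ changes by a factor of at most $e^{2L\delta}$. The sum over $z$ of the absolute changes is thus at most $(e^{2L\delta}-1)(1+N\tau)$.

The two steps together cost $O(N\tau+L\delta)\le\epsilon/8$. For $U_p$, take $J$ to be all players. For $\mathrm{BR}_p$, take $J$ to be all players except $p$, and maximise over the strategy of $p$. $\square$

For a labelling, let $W(v)$ be the exact sum of $b$ over $\mathrm{Down}(v)$. Let $\hat B$ be the result of recursion (1) when the leaf values are the labels $b$ of the terminal edges.

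**Lemma 5.** *Suppose a labelling of the whole graph has compatible summaries and passes T1–T3. Then every estimate $f^\pm(v)$ is within a factor $e^{2H\delta}$ of the sum it estimates. Moreover, for the profile of the labelling,*
$$e^{-\gamma}\,\mathrm{BR}_p\le\hat B(\varnothing_p)\le e^{\gamma}(\mathrm{BR}_p+N\tau),$$
$$|g^+(\varnothing_p)-U_p|\le\epsilon/8,\qquad|g_0^+(\varnothing_p)-U_0|\le\epsilon/8 .$$

**Proof.** By Lemma 2, the equations (2) without rounding hold for the exact sums. By induction upwards, the values $\mathrm{in}_X$ at height $h$ are within a factor $e^{h\delta}$ of the exact sums. By induction downwards, the values $\mathrm{out}_X$ at depth $j$ are within a factor $e^{(H+j)\delta}$. This proves the first claim.

By T2, (5) and Lemma 3, $\ell(e)\approx_{(2H+1)\delta}-\ln\sigma(I,a)$. By T3, $\lambda(e)\approx_{(4H+2)\delta}-\ln\pi_p(z)$. Hence, at a terminal edge of $T_p$,
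$$\lambda^-(z)\approx_{(6H+2)\delta}-\ln\pi_{-p}(z),\qquad\lambda^+(z)\approx_{(6H+2)\delta}-\ln\prod_q\pi_q(z).$$
Since $L(6H+2)\delta+\delta\le\gamma$, Lemma 3 gives
$$b(e)\approx_\gamma\tau+B(z),\qquad g(e)\approx_\gamma\tau+c(z)u_p(z)\prod_q\pi_q(z),$$
and the same for $g_0$ with $u_0$.

Recursion (1) is monotone and homogeneous in its leaf values, and adding $\tau$ to each leaf adds at most $N\tau$ to the result. This gives the bounds on $\hat B$. Summing $g$ and $g_0$ gives errors of $O(\gamma+N\tau)\le\epsilon/8$. $\square$

**Proof of Theorem 1(a).** Put $R=\lfloor\log N\rfloor$. We show by induction from the leaves that every non-terminal $v$ satisfies
$$\hat B(v)\le e^{3\gamma(R-\rho(v))}\,W(v). \tag{6}$$

At a sequence $s$, all non-terminal children have rank $\rho(s)$. So $W(s)$ is the sum of their $W$ values and of the labels $b$ on the terminal edges at $s$, and (6) follows by summing.

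At an information set $I$, consider any child $s$. If the edge to $s$ is not light, then $\rho(s)=\rho(I)$ and $W(s)\le W(I)$. If it is light, then $\rho(s)=\rho(I)+1$, and T4 with Lemma 5 gives
$$W(s)\le(1+2\gamma)e^{4H\delta}W(I)\le e^{3\gamma}W(I).$$
In both cases $\hat B(s)\le e^{3\gamma(R-\rho(I))}W(I)$. Taking the maximum over $s$ proves (6).

By (6) and Lemma 5,
$$b^+(\varnothing_p)\ge e^{-(3R+2)\gamma}\,\mathrm{BR}_p\ge\mathrm{BR}_p-\epsilon/8,$$
because $\gamma\log N\le12c_0\epsilon$. Test T5 and Lemma 5 now give $\mathrm{gap}_p\le\alpha_p+3\epsilon/4$ and $U_p\ge\theta_p-\epsilon/8$.

Finally, the conditions outside a region refer to that region only through its summary. Replacing its solution by another one with the same summary therefore leaves a solution of the whole graph, to which the same bounds apply. $\square$

**Proof of Theorem 1(b).** Let $\sigma^*$ satisfy the hypothesis, and take $r$ from Lemma 4.

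Call an action edge from $I$ to $s$ *heavy* if more than half of the terminal states below $I$ lie below $s$. Each information set has at most one heavy edge. Let $\rho(v)$ be the number of non-heavy action edges above $v$. Each such edge at least halves the number of terminal states, so $\rho(v)\le\log N$ and T1 holds.

Once one kind of label is fixed, (2) determines its summary entries, first the inside values and then the outside values. So we can define $\ell$ by T2, then $\lambda$ by T3, and then $b$, $g$ and $g_0$ on the terminal edges by T3. This determines $\hat B$.

For each information set $I$, let $t(I)=\hat B(I)-\hat B(s)\ge0$ if $I$ has a heavy child $s$, and let $t(I)=\hat B(I)$ otherwise. Give one action edge at $I$ the label $b=\mathrm{fl}(t(I))$, and give the others $b=0$.

All of these numbers are in range. The terminal labels $b$ are at least $\tau/2$, so they are multiples of a common power of two of size $\Omega(\tau\delta)$. Hence each $t(I)$ is zero or $\Omega(\tau\delta)$. Every other nonzero label is $\Omega(\tau)$, and all labels and sums are $O(N^2\ln(N/\tau))$.

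With the unrounded increments $t(I)$, induction from the leaves would give $W=\hat B$. With rounding, $W(v)\approx_\delta\hat B(v)$ for every non-terminal $v$. On a light edge we have $\hat B(s)\le\hat B(I)$, so
$$b^+(s)\le e^{(4H+2)\delta}\,b^+(I)\le(1+2\gamma)\,b^+(I),$$
which is T4.

Lemma 5 also gives $b^+(\varnothing_p)\le e^{2\gamma}(\mathrm{BR}_p(\sigma)+N\tau)\le\mathrm{BR}_p(\sigma)+\epsilon/8$. Combining Lemmas 4 and 5,
$$b^+(\varnothing_p)\le\mathrm{BR}_p(\sigma^*)+\epsilon/4,\qquad g^+(\varnothing_p)\ge U_p(\sigma^*)-\epsilon/4,\qquad g_0^+(\varnothing_p)\ge U_0(\sigma^*)-\epsilon/4 .$$
The hypothesis on $\sigma^*$ now gives T5, so we have constructed a solution. $\square$
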